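# The Bandwidth of Distributed Compressed Sensing With Noiseless Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits the agents of a network must transmit to recover a $K$-sparse signal in $\mathbb R^N$ from $M$ noiseless measurements, when each agent alone knows its rows of the sensing matrix. For random sign matrices, with at most $K^{1/10}$ rows per agent, the answer is $NK/M$ bits per agent, up to powers of $\log N$. We first give a variant of Distributed Iterative Hard Thresholding (DIHT) that attains this bandwidth in every connected static network. We then prove a matching lower bound that allows any topology, unlimited computation, and any number of rounds. Earlier lower bounds of this form rely on measurement noise. We show instead that each half of the signal acts as noise for the other half. It follows that DIHT is nearly optimal when $M$ is close to $K\log N$, and that further measurements reduce the required bandwidth in inverse proportion.

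## I. Introduction

Compressed sensing recovers a $K$-sparse signal $x\in\mathbb R^N$ from about $K\log(N/K)$ linear measurements. In a sensor network these measurements belong to different agents, and the cost of recovery is often dominated by communication.

Patterson, Eldar, and Keidar [1] addressed this cost with DIHT, an in-network implementation of Iterative Hard Thresholding (IHT) [2]. In their experiments, DIHT transmits far fewer values than distributed basis pursuit [3]. Yet in every algorithm that they compare, the agents send vectors of length $N$. An agent that has taken four measurements transmits at least a thousand values per iteration, so the compression achieved in sensing is lost in communication.

We ask whether this loss is necessary. The question is most delicate for noiseless measurements, as used in the experiments of [1]. An exact measurement can refute a candidate signal outright, and agents that exchange messages adaptively might exploit this.

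For random sign matrices, and in the parameter range given in Section II, we show that the smallest per-agent bandwidth $B^*$ satisfies
$$
\frac{NK}{M\log^5N}\ \le\ B^*\ \le\ C\,\frac{NK\log^2N}{M}.
$$
When $M=O(K\log N)$, some agent must therefore send nearly $N$ bits, and no algorithm improves on DIHT by more than logarithmic factors. When $M$ is larger, DIHT can be improved by a factor of about $M/K$.

### A. Related Work

The closest result is due to Steinhardt and Duchi [4]. They study sparse regression when the samples are visited in sequence and $B$ bits are communicated about each. They show that about $NK/B$ samples are necessary and sufficient for constant accuracy. Braverman et al. [5] prove lower bounds for fully interactive protocols, for sparse Gaussian mean estimation and sparse regression. Both works use additive noise to control likelihood ratios, and their lower bounds vanish with the noise. Our bound holds for interactive protocols without noise. It then also holds for independent additive noise of any level, since agents can add such noise themselves.

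Lower bounds with little or no noise are known for dense linear problems [6]–[8]. They concern memory that is quadratic in the dimension. We are not aware of an earlier bound of order $NK/M$ for noiseless sparse recovery.

On the algorithmic side, [9] reduces the bandwidth of DIHT with a distributed top-$K$ query, and [10] studies low-communication support recovery. Assigning different coordinates to different groups of machines is a standard device in distributed estimation; see, for example, [11]. Our algorithm combines this device with DIHT. The main contribution of this paper is the lower bound.

Its proof borrows three ideas. We reduce to one agent at a time by an inequality of Jayram [12], as in [5]. We use the principle that a $B$-bit message has total squared correlation $O(B)$ with independent coordinates [4], [11]. Finally, we stop the computation when the signal enters a small exceptional set, as in the time-space lower bounds of Raz [13] and Garg, Raz, and Tal [14]. The new steps are to show that a sparse random signal smooths the measurements outside such a set, and to let two halves of the signal do this for each other.

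### B. Outline

Section II defines the problem. Section III presents the algorithm, and Section IV proves the lower bound. Section V discusses the scope of the results, and Section VI concludes. Two proofs are deferred to the appendices.

## II. Problem Formulation

There are $P$ agents with $m$ measurements each, so $M=Pm$.**Assumption 1.** The entries of $A\in\{\pm1\}^{M\times N}$ are independent and uniform. Agent $p$ knows only its $m$ rows $A_p$ and the vector $b_p=A_px$.

As in [1], the matrices are private. If they were public, each agent could simply send $b_p$.

*Communication Model:* The agents share a random string and write bits on a board that all can read. For a fixed string, a *protocol* is a finite binary tree. Each internal node belongs to an agent, who selects a child as an arbitrary function of its data. Each leaf carries an estimate $\hat x$. Agent $p$ has *budget* $B_p$ if it writes at most $B_p$ bits on every path.

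A protocol in this model can simulate message passing in a static network, or in a time-varying network whose graphs do not depend on the data. A data-dependent decision to remain silent counts as a bit.

**Definition 1.** A protocol *recovers* if, for every $K$-sparse $x$ with $\|x\|_2\le1$, we have $\|\hat x-x\|_2\le1/5$ with probability at least $3/4$. We let $B^*$ be the minimum of $\max_pB_p$ over such protocols.

Requiring the estimate to appear on the board costs little. An agent that knows $x$ to within $1/12$ can post it to within $1/5$ using $O(K\log N)$ bits. This amount is negligible in Theorem 4.1.

The lower bound is proved in the following range.

**Assumption 2.** The dimension $N$ exceeds an absolute constant, and
$$
\log^{10}N\le K\le N/\log^2N,\qquad K\le M\le N,\qquad m\le K^{1/10}.
$$

*Notation:* Logarithms are natural, $\mathrm i$ is the imaginary unit, and $c,C$ are positive absolute constants that may change between occurrences. The operator $\mathcal T_K$ keeps the $K$ entries of largest magnitude. For distributions $\lambda,\lambda'$, we write $\mathsf H^2(\lambda,\lambda')=\sum(\sqrt\lambda-\sqrt{\lambda'})^2$. Total variation distance is at most $\mathsf H$.

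## III. Distributed Algorithm for Static Networks

### A. Striped DIHT

In DIHT, every agent contributes to every coordinate of the gradient. However, $M_0=\lceil C_0K\log(eN/K)\rceil$ rows per coordinate suffice, where $C_0$ is a large constant. We therefore divide the agents into teams and the coordinates into stripes.

Suppose that $m\le M_0$ and $4M_0\le M\le N$. Set $P_0=\lceil M_0/m\rceil$ and fix a rooted spanning tree. Teams are formed from the leaves upward, as follows.

Each agent starts a team containing itself and receives from each child an open team of fewer than $P_0$ members. It merges these teams one at a time. Whenever the merged team reaches at least $P_0$ members, the agent closes it and starts an empty one. The remaining open team is passed to the parent. The open team left at the root is discarded.

Each closed team $g$ has fewer than $2P_0$ members and $M_g\ge M_0$ rows. There are $J\ge\max\{1,M/(8M_0)\}$ closed teams. Partition the coordinates into stripes $S_1,\dots,S_J$ of size at most $\lceil N/J\rceil$, and start from $x^{(0)}=0$.

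*Local computation:* An agent $p$ of team $g$ computes the entries of $A_p^{\mathsf T}(b_p-A_px^{(t)})$ in $S_g$. It rounds them to multiples of $\varepsilon/(8\sqrt N)$, where $\varepsilon\in(0,1)$ is the target accuracy.

*Global computation:* These vectors are summed along the tree up to the agent that closed the team. That agent divides the sum by $M_g$ and adds $x^{(t)}_{S_g}$, which gives the stripe $v_{S_g}$ of a vector $v$. Every agent forwards to its parent the $K$ largest entries of $v$ that it has computed or received. The root obtains $x^{(t+1)}=\mathcal T_K(v)$ and broadcasts it down the tree.

### B. Algorithm Analysis

We count a broadcast from an agent to its children once.

**Theorem 3.1.** *Let Assumption 1 hold, with $m\le M_0$ and $4M_0\le M\le N$. In any connected static network, with probability at least $1-e^{-cM_0}$, striped DIHT satisfies*
$$
\|x^{(t)}-x\|_2\le2^{-t}+\varepsilon/2
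$$
*for all $t$ and all $K$-sparse $x$ with $\|x\|_2\le1$. In each iteration, every agent transmits $O(NM_0/M)$ values of $O(\log(N/\varepsilon))$ bits.*

*Proof:* Let $a_r$ denote row $r$ of $A$, and define the matrix $\Phi$ by
$$
\langle d',\Phi d\rangle=\sum_g\frac1{M_g}\sum_{r\text{ in team }g}\langle a_r,d'_{S_g}\rangle\langle a_r,d\rangle .
$$
For unit vectors $d,d'$, this is a sum of independent terms with total mean $\langle d',d\rangle$. A term from team $g$ has subexponential norm at most $C\|d'_{S_g}\|_2/M_g$. Both the maximum of these norms and the sum of their squares are at most $C/M_0$. By Bernstein's inequality [15], the sum deviates from its mean by more than $1/8$ with probability at most $2e^{-cM_0}$.

Take a union bound over $1/4$-nets on all pairs of supports of size $2K$. For large $C_0$, with the stated probability, $|\langle d',(I-\Phi)d\rangle|\le1/4$ for all $2K$-sparse unit vectors $d,d'$.

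The vector $v-x$ equals $(I-\Phi)(x^{(t)}-x)$ plus a rounding error of norm at most $\varepsilon/8$. Let $T$ be the union of the supports of $x$ and $x^{(t+1)}$. Since $x^{(t+1)}$ is a best $K$-sparse approximation to $v$,
$$
\|x^{(t+1)}-x\|_2\le2\|(v-x)_T\|_2\le\tfrac12\|x^{(t)}-x\|_2+\varepsilon/4 .
$$
This gives the error bound.

Each agent sends at most one stripe of partial sums and two lists of $K$ entries, and $K\le NM_0/M$. Every value is specified by a constant number of integers of size polynomial in $N/\varepsilon$, after rounding $1/M_g$ times the team sum to the same grid. This last rounding is included in the allowance $\varepsilon/8$, since each of the two roundings contributes at most $\varepsilon/16$. ∎

## IV. Lower Bound for Static and Time-Varying Networks

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Every protocol that recovers satisfies*
$$
\max_pB_p>\frac N{300}\qquad\text{or}\qquad\sum_{p=1}^PB_p\ge\frac{NK}{m\log^5N}.
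$$

Since $M=Pm\ge K$, Theorems 3.1 and 4.1 give the following.

**Corollary 4.2.** *Under Assumptions 1 and 2, $B^*\ge NK/(M\log^5N)$. If also $M\ge4M_0$, then $B^*\le CNK\log^2N/M$.*

For the rest of the proof, including the appendices, we suppose that a protocol recovers and violates both alternatives of Theorem 4.1.

### A. A Signal With Two Halves

Let $n=\lfloor N/2\rfloor$ and $k=\lfloor K/2\rfloor$. Split the first $2n$ coordinates into two halves, and write $(X_p,Y_p)$ for the corresponding blocks of $A_p$.

Let $u=u_1+\dots+u_k$, where the $u_s$ are independent and uniform among the $2n$ signed coordinate vectors of the first half. Define $w$ in the same way, independently, on the second half. The signal is $x=u+w$.

The variable $\|x\|_2^2$ has mean $2k$ and variance at most $4k^2/n$. Hence $\|x\|_2^2\le4k$ with probability at least $1-1/n$. Apply the protocol to $x/(2\sqrt k)$ and rescale its output. By averaging, we may fix the shared string, and the unused column if $N$ is odd. This gives a deterministic protocol with
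$$
\Pr\big[\|\hat x-x\|_2^2\le4k/25\big]\ge3/4-o(1).\tag{1}
$$

The entries of $b_p$ are even integers in $[-2k,2k]$. We add an initial phase in which all agents announce them. The new budgets satisfy
$$
B'_p\le B_p+Cm\log N\le n/128 .
$$
The inputs that reach any later node $v$ form a product set. Its factor for agent $p$ consists of one announced vector $b_p$ and a set $R_p(v)\subset\{\pm1\}^{m\times2n}$ of matrices. During the initial phase, we let $R_p(v)$ be the set of all matrices.

### B. Exposed Signals

The first lemma says that $\langle a,w\rangle$ has a smooth distribution even when much is known about $a$, unless $w$ is exceptional. Its proof is in Appendix A.

**Lemma 4.3.** *There is an absolute constant $c_1>0$ with the following property. Let $\mu$ be a distribution on $\{\pm1\}^n$ with $\mu(a)\le2^{-n}e^{n/64}$ for all $a$. Then, for every $|\xi|\le\pi/2$,*
$$
\Pr_w\Big[\big|\mathbb E_{a\sim\mu}e^{\mathrm i\xi\langle a,w\rangle}\big|>2e^{-c_1k\xi^2}\Big]\le e^{-c_1k}.
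$$

Let $R$ be a set of matrices $(X,Y)$, and let $\operatorname{vol}R$ be its uniform probability. For a row index $r$, write $a$ for row $r$ of $Y$. Averaging over uniform $a$, define
$$
\eta_r(\xi)=\Big(\big|\mathbb E_a1_Re^{\mathrm i\xi\langle a,w\rangle}\big|-2e^{-c_1k\xi^2}\,\mathbb E_a1_R\Big)_+ .
$$
This is a function of $X$ and the other rows of $Y$. Averaging uniformly over those as well, define the *excess*
$$
\operatorname{ex}(R,w)=\sum_{r=1}^m\int_{-\pi/2}^{\pi/2}\mathbb E\,\eta_r(\xi)\,d\xi .
$$
Set $c_2=\frac12\min\{c_1,1/128\}$.

**Definition 2.** The set $R$ *exposes* $w$ if
$$
\operatorname{ex}(R,w)>e^{-c_2k}\big(\operatorname{vol}R+e^{-n/128}\big).
$$
Exposure of $u$ is defined by exchanging the two halves.

If $\mathbb E_a1_R\ge e^{-n/64}$, then Lemma 4.3 applies to the uniform distribution on that section of $R$. Otherwise $\eta_r\le e^{-n/64}$. Therefore
$$
\mathbb E_w\operatorname{ex}(R,w)\le\pi m\big(e^{-c_1k}\operatorname{vol}R+e^{-n/64}\big).
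$$
By Markov's inequality, every fixed $R$ satisfies
$$
\Pr_w[R\text{ exposes }w]\le\pi m\,e^{-c_2k}.\tag{2}
$$

### C. The Stopped Protocol

Given $w$, stop the protocol at the first node $v$ such that $w$ is exposed by some $R_p(v')$, where $v'$ is $v$ or a child of $v$. If there is no such node, run to the end. Let $\Pi^w$ be the last node reached.

For fixed $w$, this is again a protocol. It may stop at the root. Otherwise it completes the initial phase, and no set $R_p(v)$ at any of its leaves exposes $w$.

We show that $\Pi^w$ reveals little about $u$. Write $y=u-u_1$. The *reference data* of agent $p$ consist of $A_p$ and
$$
b_p=X_py+z_p+Y_pw,
$$
where the $z_p\in\{\pm1\}^m$ are uniform and independent of everything else. The true data have $X_pu_1$ in place of $z_p$.

For a set $Q$ of agents, let $\mathcal L_Q$ be the law of $\Pi^w$, given $(y,u_1,w)$, when the agents in $Q$ hold true data and the others hold reference data. Note that $\mathcal L_\emptyset$ does not depend on $u_1$. The following estimate is proved in Appendix B.

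**Proposition 4.4.** *For every agent $p$,*
$$
\mathbb E\,\mathsf H^2(\mathcal L_{\{p\}},\mathcal L_\emptyset)\le\frac{Cm\log^{7/2}N}{NK}\big(B_p+m^4+m\log N\big).
$$

The next inequality is due to Jayram [12]; see also [5]. We include its short proof.

**Lemma 4.5.** *We have $\mathsf H^2(\mathcal L_{\{1,\dots,P\}},\mathcal L_\emptyset)\le4\sum_p\mathsf H^2(\mathcal L_{\{p\}},\mathcal L_\emptyset)$.*

*Proof:* Let $\psi_Q=\sqrt{\mathcal L_Q}$ and $d(Q)=\|\psi_Q-\psi_\emptyset\|_2^2$. The probability of a leaf is a product over the agents. For disjoint $Q,Q'$, it follows that $\langle\psi_Q,\psi_{Q'}\rangle=\langle\psi_{Q\cup Q'},\psi_\emptyset\rangle$, and so $d(Q\cup Q')=\|\psi_Q-\psi_{Q'}\|_2^2$.

For $t$ disjoint sets, we therefore have $\sum_{s<s'}d(Q_s\cup Q_{s'})\le t\sum_sd(Q_s)$. If $t$ is even, averaging over perfect matchings shows that the sets can be merged in pairs while multiplying $\sum_sd(Q_s)$ by at most $t/(t-1)$.

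Start from the singletons, padded with empty sets to a power of two, and repeat. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

### D. Proof of Theorem 4.1

Proposition 4.4, Lemma 4.5, and Assumption 2 give
$$
\delta:=\mathbb E\,\mathsf H^2(\mathcal L_{\{1,\dots,P\}},\mathcal L_\emptyset)
\le\frac C{\log^{3/2}N}+\frac{CM(m^4+m\log N)\log^{7/2}N}{NK}
\le\frac C{\log^{3/2}N}.\tag{3}
$$

We first convert (3) into a bound on mutual information. If $\lambda\le L\lambda'$, then the Kullback–Leibler divergence of $\lambda$ from $\lambda'$ is at most $(2+\log L)\mathsf H^2(\lambda,\lambda')$ [16]. Apply this to $\lambda=\mathcal L_{\{1,\dots,P\}}$ and its average $\lambda'$ over $u_1$, with $L=2n$. Convexity and the triangle inequality give $\mathbb E\,\mathsf H^2(\lambda,\lambda')\le4\delta$. Since the $u_s$ are independent and play symmetric roles,
$$
I(u;\Pi^w\mid w)\le\sum_{s=1}^kI\big(u_s;\Pi^w\mid w,(u_{s'})_{s'\ne s}\big)\le Ck\delta\log N=o(k).\tag{4}
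$$

Next we show that stopping is unlikely. Run the original protocol on the true data. Let $\tau_w$ and $\tau_u$ be the first times at which the stopping rules for $w$ and $u$ apply, with value $\infty$ if they never do.

Suppose that $\tau_u<\infty$ and $\tau_u\le\tau_w$. Then $u$ is exposed by a set $R_p(v')$, where $v'$ lies on the path to $\Pi^w$ or is a child of a node on that path. There are at most $N^4$ such sets, and they are determined by $\Pi^w$. If $u$ were independent of $(w,\Pi^w)$, then (2) would bound the probability of such an exposure by $e^{-c_2k/2}$. Fano's inequality and (4) therefore give
$$
\Pr[\tau_u<\infty,\ \tau_u\le\tau_w]\le\frac{I(u;\Pi^w\mid w)+\log2}{c_2k/2}=o(1).
$$
The same holds with the halves exchanged. Thus neither half is likely to be exposed first. With probability $1-o(1)$, the node $\Pi^w$ is the leaf reached by the original protocol.

Under $\mathcal L_\emptyset$, the vector $u_1$ is symmetric and independent of $\Pi^w$. Consequently, by (3),
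$$
\Pr[\langle\hat x,u_1\rangle>0]\le\tfrac12+\sqrt\delta+o(1)=\tfrac12+o(1).\tag{5}
$$

On the other hand, call an index $s$ *isolated* if no other term of $u$ occupies the coordinate of $u_s$. An isolated $s$ with $\langle\hat x,u_s\rangle\le0$ contributes at least $1$ to $\|\hat x-x\|_2^2$. On the event in (1), there are at most $4k/25$ such indices. By symmetry,
$$
\Pr[\langle\hat x,u_1\rangle>0]\ge\frac34-\frac4{25}-\frac kn-o(1)=0.59-o(1).
$$
This contradicts (5). ∎

## V. Discussion

Theorem 4.1 also limits streaming algorithms. Suppose that an algorithm with $s$ bits of memory makes $q$ passes over $M$ noiseless samples and reads its estimate from its final memory state. Treating each sample as an agent that posts the memory state gives a protocol with $m=1$ and budgets $qs$. Under Assumptions 1 and 2, recovery therefore requires
$$
qsM\ge NK/\log^5N .
$$
At constant accuracy, this extends the trade-off of [4] to zero noise and several passes, up to logarithmic factors.

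Some restriction on $m$ is necessary. With $m\ge CK\log(eN/K)$, a single agent can recover the signal and post it in $O(K\log N)$ bits. We do not determine the bandwidth between this regime and $m=K^{1/10}$, and we have not optimized the logarithms.

Our bound on the total bandwidth applies to budgets that are assigned in advance and are at most $N/300$ each. The bound on the largest per-agent bandwidth needs no such condition.

## VI. Conclusion

For random sign matrices and agents with few measurements each, distributed compressed sensing requires $NK/M$ bits per agent, up to logarithmic factors, even without noise. A striped version of DIHT attains this cost in every connected static network. When the number of measurements is of order $K\log N$, messages nearly as long as the signal cannot be avoided.

## Appendix A: Proof of Lemma 4.3

We take $c_1\le1/2$. The claim is trivial unless $c_1k\xi^2>\log2$, so we may assume that $q=\lceil\xi^{-2}\rceil\le k$.

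Let $\beta_j(a)=\mathbb E_\mu[a_j\mid a_1,\dots,a_{j-1}]$, and call coordinate $j$ *free* for $a$ if $|\beta_j(a)|\le1/2$. We have $2^n\mu(a)=\prod_j(1+\beta_ja_j)$, and
$$
\mathbb E_\mu\big[(1+\beta_ja_j)^{-1/2}\mid a_1,\dots,a_{j-1}\big]\le\tfrac12\big(\sqrt{1+\beta_j}+\sqrt{1-\beta_j}\big)\le e^{-\beta_j^2/8}.
$$
Iterating this inequality and using $2^n\mu(a)\le e^{n/64}$, we obtain $\mathbb E_\mu\exp(\sum_j\beta_j^2/8)\le e^{n/128}$. If fewer than $n/2$ coordinates are free, then $\sum_j\beta_j^2\ge n/8$. This has probability at most $e^{-n/128}$.

Take independent samples $a^{(1)},\dots,a^{(2q)}$ from $\mu$, and let $d=\sum_{l\le q}(a^{(l)}-a^{(q+l)})$. Since the $k$ terms of $w$ are independent,
$$
\mathbb E_w\big|\mathbb E_\mu e^{\mathrm i\xi\langle a,w\rangle}\big|^{2q}=\mathbb E\Big(\frac1n\sum_{j=1}^n\cos(\xi d_j)\Big)^k.\tag{6}
$$

Except with probability $2qe^{-n/128}$, every sample has at least $n/2$ free coordinates. In that case, counting shows that at least $n/4$ coordinates are free for at least $q/2$ of the samples.

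Let $\mathcal F_{j-1}$ record the first $j-1$ coordinates of all samples. It determines the samples for which $j$ is free. Given $\mathcal F_{j-1}$, the $j$th coordinates of the samples are independent. If $j$ is free for at least $q/2$ samples, then
$$
\big|\mathbb E[\cos(\xi d_j)\mid\mathcal F_{j-1}]\big|\le\big(1-\tfrac34\sin^2\xi\big)^{q/4}\le e^{-3/(4\pi^2)}<0.93 .
$$
Outside the exceptional event above, the average of the $n$ conditional expectations thus has modulus at most $0.9825$. By Azuma's inequality, the average in (6) has modulus at most $0.99$, except with probability $2qe^{-n/128}+2e^{-cn}$. Since $q\le k\le n$, the quantity (6) is at most $e^{-c_3k}$ for an absolute $c_3>0$.

Finally, $q\le4/\xi^2$. By Markov's inequality, except with probability $e^{-c_3k/2}$,
$$
\big|\mathbb E_\mu e^{\mathrm i\xi\langle a,w\rangle}\big|\le e^{-c_3k/(4q)}\le e^{-c_3k\xi^2/16}.
$$
Take $c_1=\min\{1/2,c_3/16\}$. ∎

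## Appendix B: Proof of Proposition 4.4

Fix $y$, $w$, a set $R$ of matrices $(X,Y)$, and a vector $b$ with even entries. Abbreviate $\operatorname{ex}(R,w)$ to $\operatorname{ex}$. For $z\in\{\pm1\}^m$ and $U\subset\{1,\dots,m\}$, define
$$
G_X^U(z)=\Pr_Y\big[(X,Y)\in R,\ (Xy+z+Yw)_r=b_r\text{ for all }r\notin U\big].
$$
With $X$ and $z$ uniform, set
$$
G_X=G_X^\emptyset,\qquad g_X=\mathbb E_zG_X(z),\qquad h^U=\mathbb E_{X,z}G^U_X(z),\qquad h=h^\emptyset .
$$
The set $R\times\{b\}$ has probability $h$ under the reference data. If $u_1$ is $\sigma\in\{\pm1\}$ times the $j$th coordinate vector, its probability under the true data is $h_{\sigma,j}=\mathbb E_XG_X(\sigma X_j)$, where $X_j$ now denotes column $j$ of $X$.

Let $\chi_U(z)=\prod_{r\in U}z_r$ and $\hat G_X(U)=\mathbb E_zG_X(z)\chi_U(z)$. Since $G_X\ge0$,
$$
|\hat G_X(U)|\le g_X.\tag{7}
$$
Write $\alpha_l=\sum_{|U|=l}\mathbb E_X|\hat G_X(U)|$. Below, quotients $0/0$ are read as $0$.

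**Lemma B.1.** *For $|U|=l\ge1$,*
$$
\mathbb E_X|\hat G_X(U)|\le l!\,(C/k)^lh^U+\operatorname{ex}.\tag{8}
$$
*Moreover,*
$$
\mathbb E_X\sum_{1\le|U|\le2}\frac{\hat G_X(U)^2}{g_X}\le C\log N\sum_{r=1}^m\big(k^{-3/2}h^{\{r\}}+\operatorname{ex}\big)+\frac1N\sum_{l\ge1}\alpha_l.\tag{9}
$$

*Proof:* For an even integer $t$,
$$
1[t=0]=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm i\xi t}\,d\xi .
$$
Apply this to the equation in each row $r\in U$. Averaging against $z_r$ produces the factor $\mathrm i\sin\xi_r$.

For a given $\xi=(\xi_r)_{r\in U}$, choose a row $r$ with $|\xi_r|=\|\xi\|_\infty$ and average first over that row of $Y$. The remaining equations, those outside $U$, do not involve this row. By the definition of $\eta_r$,
$$
\mathbb E_X|\hat G_X(U)|\le\pi^{-l}\int\prod_{r\in U}|\xi_r|\Big(2e^{-c_1k\|\xi\|_\infty^2}h^U+\sum_{r\in U}\mathbb E\,\eta_r(\xi_r)\Big)d\xi .
$$
The integral of $\prod_r|\xi_r|\,e^{-c_1k\|\xi\|_\infty^2}$ over $\mathbb R^l$ equals $l!/(c_1k)^l$. Also, $\pi^{-1}\int_{-\pi/2}^{\pi/2}|\xi|\,d\xi<1$. This proves (8).

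For (9), fix $X$, $r$, and the entries of $z$ other than $z_r$. Let $z_r$ range over all odd integers, so that $G_X$ becomes a nonnegative sequence. A second difference of this sequence introduces the factor $-4\sin^2\xi$ in the inversion formula. Hence all second differences have modulus at most
$$
S=Ck^{-3/2}G_X^{\{r\}}(z)+C\int\mathbb E[\eta_r(\xi)\mid X]\,d\xi ,
$$
which does not depend on $z_r$.

Suppose that the values at $z_r=\pm1$ differ by $d>0$. Nonnegativity forces $S>0$. Start from the larger value and take $\lfloor d/S\rfloor+1$ steps in the direction of the smaller. The successive decreases are at least $d,d-S,d-2S,\dots$, and their sum is at least $d^2/(2S)$. The larger value is therefore at least $d^2/(2S)$. This is a discrete form of Glaeser's inequality [17].

Let $D_r(z)$ be half the difference of $G_X$ at $z_r=1$ and $z_r=-1$. The preceding bound and Cauchy–Schwarz give
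$$
(\mathbb E_z|D_r|)^2\le g_X\,\mathbb E_zS .
$$
For an affine function $f$ of $z$ with $\mathbb Ef^2=1$, Hoeffding's inequality gives $\mathbb Ef^21[|f|>C\sqrt{\log N}]\le N^{-2}$. Thus
$$
\mathbb E_z[D_rf]\le C\sqrt{\log N}\,\mathbb E_z|D_r|+N^{-1}(\mathbb E_zD_r^2)^{1/2}.
$$
The Walsh coefficients of $D_r$ are the numbers $\hat G_X(U)$ with $r\in U$. Maximizing over $f$ and using (7), we obtain
$$
\sum_{U\ni r,\ |U|\le2}\hat G_X(U)^2\le g_X\Big(C\log N\,\mathbb E_zS+\frac2{N^2}\sum_{U\ne\emptyset}|\hat G_X(U)|\Big).
$$
Dividing by $g_X$, summing over $r$, and averaging over $X$ gives (9). ∎

For a unit vector $\theta\in\mathbb R^n$, let $F_U(X)=\sum_j\theta_j\chi_U(X_j)$.

**Lemma B.2.** *There is a set $\mathcal X$ of matrices $X$, of probability at least $1-N^{-10}$, with the following property. Let $\nu$ be a distribution on $\mathcal X$ whose density with respect to the uniform law on all matrices is at most $e^D$, where $D\ge1$. Then, for every unit vector $\theta$,*
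$$
\mathbb E_\nu F_U^2\le CD\quad(U\ne\emptyset),\qquad
\mathbb E_\nu\sum_{1\le|U|\le2}F_U^2\le C(D+m^4)\log^2N .
$$

*Proof:* Under the uniform law, $F_U$ is a weighted sum of independent signs with variance one, so $\mathbb E\exp(F_U^2/C)\le2$. Jensen's inequality gives the first bound.

Let $\mathcal N$ be a $1/2$-net of the polynomials $f=\sum_{1\le|U|\le2}f_U\chi_U$ with $\sum f_U^2=1$. We may take $|\mathcal N|\le5^{m^2}$. Each such $f$ satisfies $|f|\le m$. By the Hoeffding and Hanson–Wright inequalities [15], $\Pr_z[|f|>T]\le N^{-12}$ for $T=C\log N$.

Let $\mathcal X$ consist of those $X$ for which, for every $f\in\mathcal N$, at most $m^2$ columns satisfy $|f(X_j)|>T$. Its complement has probability at most
$$
5^{m^2}(nN^{-12})^{m^2+1}\le N^{-10}.
$$

Put $\tilde f=f\,1[|f|\le T]$, so that $|\mathbb E\tilde f|\le mN^{-12}$. For $X\in\mathcal X$,
$$
\Big(\sum_{1\le|U|\le2}F_U^2\Big)^{1/2}\le2Z+2m^2+2,\qquad
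Z=\max_{f\in\mathcal N}\Big|\sum_j\theta_j\big(\tilde f(X_j)-\mathbb E\tilde f\big)\Big| .
$$
Hoeffding's inequality gives $\mathbb E\exp(Z^2/(CT^2))\le2|\mathcal N|$ under the uniform law. By Jensen's inequality, $\mathbb E_\nu Z^2\le CT^2(D+m^2)$, which gives the second bound. ∎

*Proof of Proposition 4.4:* Fix $y$ and $w$. If the protocol stops at the root, the two laws coincide, so assume that it does not.

For a leaf $v$ of the stopped protocol, let $\omega_v$ be the probability that the reference data of all agents other than $p$ are consistent with $v$. Take $R=R_p(v)$, and let $b$ be the vector announced by $p$. The two laws assign probabilities $\omega_vh$ and $\omega_vh_{\sigma,j}$ to $v$. Replacing the bits of agent $p$ by fair coins shows that
$$
\sum_v\omega_v\le2^{B'_p}\le e^{n/128}.\tag{10}
$$

*Removing rare events.* Removing mass from two measures lowers their $\mathsf H^2$ by at most the total mass removed. We make three removals.

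1. Replace each $R$ by $R\cap\{X\in\mathcal X\}$. This removes mass at most $N^{-10}$ from each law and does not increase the excess. From now on, $h$ and the related quantities refer to the smaller set.
2. Discard the leaves with $h<2^{-B'_p-m}N^{-10}$. Since $h_{\sigma,j}\le2^mh$, (10) shows that this removes mass at most $N^{-10}$ from each law.
3. Discard the leaves with $\|b\|_\infty>\Lambda:=\sqrt{48k\log N}$. After averaging over $(y,u_1,w)$, each entry of $b$ is a sum of $2k$ independent signs under either law. The expected mass removed from each is at most $2mN^{-12}$.

*A single leaf.* For a remaining leaf, let $\nu$ have density $g_X/h$. Lemma B.2 applies with $D=C(B_p+m\log N)$. For every unit vector $\theta$,
$$
\sum_j\theta_j(h_{\sigma,j}-h)=\mathbb E_X\sum_{U\ne\emptyset}\sigma^{|U|}\hat G_X(U)F_U(X).
$$
By Cauchy–Schwarz, the contribution of a family $\mathcal U$ of sets has square at most
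$$
\Big(\mathbb E_X\sum_{U\in\mathcal U}\frac{\hat G_X(U)^2}{g_X}\Big)\cdot h\,\mathbb E_\nu\sum_{U\in\mathcal U}F_U^2 .
$$
For the sets of size one or two, use (9) and the second bound of Lemma B.2. For the sets of size $l\ge3$, (7) and the first bound give $CDh\,m^l\alpha_l$. Combine the sizes by Cauchy–Schwarz with weights $2^{-l}$, and maximize over $\theta$. The result is
$$
\sum_{j=1}^n\frac{(h_{\sigma,j}-h)^2}h\le C(D+m^4)\log^2N\cdot\Gamma_v,\tag{11}
$$
where
$$
\Gamma_v=\log N\sum_r\big(k^{-3/2}h^{\{r\}}+\operatorname{ex}\big)+\frac1N\sum_{l\ge1}\alpha_l+\sum_{l\ge3}(2m)^l\alpha_l .
$$

*Summing over the remaining leaves.* Fix a value of $b_U$. Then $\omega_vh^U$ is the probability of reaching $v$ when the measurements of agent $p$ in $U$ are overwritten by that value. These probabilities sum to at most one. Hence
$$
\sum_v\omega_vh^U\le(3\Lambda)^{|U|},\qquad\text{and likewise}\qquad\sum_v\omega_v\operatorname{vol}R_p(v)\le(3\Lambda)^m .
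$$
No leaf exposes $w$. Using (10) and $m\log N=o(k)$, we get
$$
\sum_v\omega_v\operatorname{ex}\le e^{-c_2k}\big((3\Lambda)^m+1\big)\le e^{-c_2k/2}.
$$

Set $\rho=\sqrt{\log N/k}$, and note that $e^{-c_2k/2}\le\rho^{2m}$. By (8), $\sum_v\omega_v\alpha_l\le(Cm\rho)^l$. Assumption 2 gives $m^2\rho=o(1)$ and $m^5\le\sqrt K$. Therefore
$$
\sum_v\omega_v\Gamma_v\le C\Big(\frac{m\log^{3/2}N}k+\frac{m\rho}N+m^6\rho^3\Big)\le\frac{Cm\log^{3/2}N}k.\tag{12}
$$

Finally, $(\sqrt{h_{\sigma,j}}-\sqrt h)^2\le(h_{\sigma,j}-h)^2/h$. Multiply (11) by $\omega_v/n$, sum over $v$, and apply (12). Averaging over $\sigma$, $y$, and $w$, and restoring the removed mass, we obtain
$$
\mathbb E\,\mathsf H^2(\mathcal L_{\{p\}},\mathcal L_\emptyset)\le\frac{Cm\log^{7/2}N}{nk}\big(B_p+m\log N+m^4\big)+CN^{-10}.
$$
The last term is absorbed by the first. ∎
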